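# The momentum parameter of the accelerated preconditioned ADMM: sharp rates and linear complexity without restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated preconditioned alternating direction method of multipliers (pADMM) of Sun, Yuan, Zhang, and Zhao has a parameter $\alpha\ge2$. Its known rates, $O(1/k)$ for $\alpha=2$ and $o(1/k)$ for $\alpha>2$, do not tell different values $\alpha>2$ apart. In this paper, we determine the effect of $\alpha$. Under an error bound with constant $\kappa$, the worst-case error after $k$ iterations has the form $(1+\Theta(k(k+\alpha)/(\alpha\kappa)^2))^{-\alpha/4}$, with absolute constants. Hence the rate on convex quadratic programs is $O(k^{-\alpha/2})$. Moreover, $\alpha=2\ln(2/\varepsilon)$ gives relative accuracy $\varepsilon$ after $28\kappa\ln(2/\varepsilon)$ iterations, without restarts or knowledge of $\kappa$. On no instance is the fixed-point residual $o(k^{-\alpha/2})$, unless it vanishes initially. Without an error bound, we determine the worst-case residual within a factor of two for every $\alpha$, and exactly for $\alpha\ge80$.

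## 1. Introduction

Let $\mathbb X,\mathbb Y,\mathbb Z$ be Euclidean spaces, let $f_1,f_2$ be proper closed convex functions on $\mathbb Y,\mathbb Z$, and let $B_1,B_2$ be linear maps into $\mathbb X$. For $c\in\mathbb X$, consider
$$\min_{y,z}\ \{f_1(y)+f_2(z)\mid B_1y+B_2z=c\}.\tag{1.1}$$
Write $w=(y,z,x)$, and denote by $L_\sigma(y,z;x)$ the augmented Lagrangian with penalty $\sigma>0$. Sun et al. [19] proposed the following method.

**Algorithm 1 (accelerated pADMM).** Choose self-adjoint $\mathcal T_1,\mathcal T_2\succeq0$, $\alpha\ge2$, $\rho\in(0,2]$, and $\hat w^0=w^0$. For $k\ge0$, compute
$$\begin{aligned}
\bar z^k&=\arg\min_z\{L_\sigma(y^k,z;x^k)+\tfrac12\|z-z^k\|^2_{\mathcal T_2}\},\\
\bar x^k&=x^k+\sigma(B_1y^k+B_2\bar z^k-c),\\
\bar y^k&=\arg\min_y\{L_\sigma(y,\bar z^k;\bar x^k)+\tfrac12\|y-y^k\|^2_{\mathcal T_1}\},
\end{aligned}$$
and set
$$\hat w^{k+1}=(1-\rho)w^k+\rho\bar w^k,\qquad w^{k+1}=w^k+\frac{\alpha(\hat w^{k+1}-w^k)}{2(k+\alpha)}+\frac{k(\hat w^{k+1}-\hat w^k)}{k+\alpha}.\tag{1.2}$$

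This is a Halpern iteration for $\alpha=2$ and a fast Krasnosel'skiĭ–Mann (KM) iteration [5] for $\alpha>2$. The guarantee in [19] is the same for all $\alpha>2$. Yet in the quadratic programming (QP) experiments reported there, which use restarts, the iteration count first falls and then rises as $\alpha$ grows. We ask what $\alpha$ controls, and whether a suitable $\alpha$ can replace the restarts.

Two lines of work are closest to this question. The first assumes no error bound. The tight residual bounds for the two ends of the family are due to Lieder [13] ($\alpha=2$) and to Gu and Yang [11] (the proximal point method, $\alpha=\infty$). For finite $\alpha>2$, the $o(1/k)$ rate of Boţ and Nguyen [5] was extended to more general parameters and degenerate preconditioners in [4], and to a strongly convergent variant in [21]. We know of no earlier bound with the right dependence on $\alpha$.

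The second line exploits error bounds by restarting. This gives the complexity $O(\kappa\ln(1/\varepsilon))$ for linear programming [1, 15], and faster polynomial rates under uniform monotonicity [16]. See [9, 14] for recent restarted methods. We know of no corresponding result for (1.2) without restarts. For minimization under quadratic growth, Aujol, Dossal, and Rondepierre [2] showed that FISTA can dispense with restarts when its parameter is of order $\ln(1/\varepsilon)$. We borrow that choice, although (1.2) has no objective function on which to base their analysis.

Our contributions are the following.

1. Under a linear error bound, we prove upper and lower bounds that agree up to absolute constants, uniformly in $k,\alpha,\kappa$ (Theorem 2.3). They yield the complexity of restarted methods without restarting (Corollary 2.4).
2. We show that the exponent $\alpha/2$ cannot be exceeded on any nontrivial instance (Theorem 2.5). We also find the sharp exponent under Hölder error bounds (Theorem 2.6).
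3. Without an error bound, we show that the worst-case residual has order $\sqrt{\alpha/(k(k+\alpha))}$. For $\alpha\ge80$ and every $k$, the worst case is exactly a planar rotation (Theorem 2.7).

Several tools have precedents. Continuous-time versions of the anchor and the energy in Lemma 2.2 appear in [21, (3.2) and (3.7)]. For $\alpha=2$, Lemma 2.2(b) is the usual potential argument for Halpern's method [8]. The certificate in Theorem 2.7 follows the performance estimation approach [10]. Gegenbauer polynomials were used in [12] to study Nesterov's method on linear problems.

Section 2 analyzes the underlying degenerate proximal point method (dPPM). Section 3 transfers the results to Algorithm 1, Section 4 gives QP examples, and Section 5 concludes.

## 2. Convergence rates of the accelerated dPPM

### 2.1. The accelerated dPPM and its averaged anchor

Let $\mathcal T$ be maximal monotone on a real Hilbert space $\mathcal H$, with $\mathcal T^{-1}(0)\neq\emptyset$. Let $\mathcal M\succeq0$ be bounded and self-adjoint with closed range. Assume that $\mathcal M$ is *admissible*, meaning that $(\mathcal M+\mathcal T)^{-1}\mathcal M$ is single-valued with full domain. The accelerated dPPM consists of $\bar w^k=(\mathcal M+\mathcal T)^{-1}\mathcal Mw^k$ and (1.2).

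**Proposition 2.1** ([6]; [19, Propositions 2.2 and 2.5]). *There are a Hilbert space $\mathcal U$ and a bounded injective $\mathcal C:\mathcal U\to\mathcal H$ with $\mathcal M=\mathcal C\mathcal C^*$. The map $\widetilde{\mathcal T}=\mathcal C^*(\mathcal M+\mathcal T)^{-1}\mathcal C$ is firmly nonexpansive on $\mathcal U$, with fixed-point set $S=\mathcal C^*\mathcal T^{-1}(0)$.*

Thus $F=(1-\rho)I+\rho\widetilde{\mathcal T}$ is nonexpansive, and $I-F$ is $\rho^{-1}$-cocoercive. Conversely, every nonexpansive map with a fixed point arises in this way with $\mathcal M=I$ and $\rho=2$. Throughout, put
$$\lambda=\alpha/2,\quad n_k=k(k+\alpha),\quad u^k=\mathcal C^*w^k,\quad v^k=Fu^k,\quad g^k=u^k-v^k,$$
$$r_k=\|g^k\|=\|w^k-\hat w^{k+1}\|_{\mathcal M},\qquad d_k=\operatorname{dist}(u^k,S).$$
Then (1.2) gives
$$(k+\alpha)u^{k+1}+kv^{k-1}=(k+\lambda)(u^k+v^k),\qquad k\ge0,\tag{2.1}$$
where the term with $v^{-1}$ is absent. Define an averaged residual $q^k$, an anchor $a^k$, and an energy $E_k$ by
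$$q^0=0,\quad q^{k+1}=\frac{kq^k+\alpha g^k}{k+\alpha},\quad a^k=u^k+\frac k\alpha q^k,\quad E_k(u^*)=\alpha\|a^k-u^*\|^2+(\alpha-2)\|u^k-u^*\|^2.$$

**Lemma 2.2.** *Let $u^*\in S$ and $\Delta_k=\langle g^k,q^k-g^k\rangle$. The following hold for $k\ge0$.*

*(a) We have $u^{k+1}=v^k+\frac12q^{k+1}$, $\ a^{k+1}=a^k-\frac{\lambda-1}{\alpha}q^{k+1}$, and*
$$u^{k+1}=\frac{\lambda a^k+(k+\lambda)v^k}{k+\alpha},\qquad a^{k+1}=\frac{(k+\lambda+1)a^k+(\lambda-1)v^k}{k+\alpha}.\tag{2.2}$$
*In particular, $\|u^k-u^*\|\le\|u^0-u^*\|$.*

*(b) We have $\Delta_{k+1}\ge\frac{k}{k+\alpha}\Delta_k+(\frac2\rho-1)\|g^{k+1}-g^k\|^2$. For $k\ge1$, it follows that $\Delta_k\ge0$, $r_k\le\|q^k\|$, and $\|q^{k+1}\|\le\|q^k\|$.*

*(c) We have $\|a^k-u^*\|\ge\frac{k+\lambda}{\alpha}r_k$ and $E_k(u^*)\ge(\frac{n_k}{\alpha}+\frac{\alpha-1}2)r_k^2$.*

*(d) We have $E_{k+1}(u^*)\le E_k(u^*)-\frac{\lambda-1}{\alpha}(n_{k+1}-n_k)\|q^{k+1}\|^2$.*

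*Proof.* Translate so that $u^*=0$.

(a) Equation (2.1) reads $(k+\alpha)(u^{k+1}-v^k)=k(u^k-v^{k-1})+\lambda g^k$, which gives the first identity by induction. The other identities follow from it and from $a^k-v^k=\frac{k+\alpha}{\alpha}q^{k+1}$. Since (2.2) consists of convex combinations and $a^0=u^0$, both sequences stay in the ball of radius $\|u^0\|$.

(b) Since $u^{k+1}-u^k=\frac12q^{k+1}-g^k$, cocoercivity gives
$$(\tfrac2\rho-1)\|g^{k+1}-g^k\|^2\le\langle g^{k+1}-g^k,\,q^{k+1}-g^k-g^{k+1}\rangle=\Delta_{k+1}-\langle g^k,q^{k+1}-g^k\rangle.$$
Now use $q^{k+1}-g^k=\frac k{k+\alpha}(q^k-g^k)$. The consequences follow from induction, the Cauchy–Schwarz inequality, and the definition of $q^{k+1}$.

(c) Cocoercivity gives $\langle g^k,u^k\rangle\ge r_k^2/2$, so $\|u^k\|\ge r_k/2$. By (b), also $\langle g^k,a^k\rangle\ge(\frac12+\frac k\alpha)r_k^2$. Both claims follow.

(d) Taking squared norms in (2.2) gives
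$$\begin{aligned}
\|u^{k+1}\|^2&=\frac{\lambda\|a^k\|^2+(k+\lambda)\|v^k\|^2}{k+\alpha}-\frac{\lambda(k+\lambda)}{\alpha^2}\|q^{k+1}\|^2,\\
\|a^{k+1}\|^2&=\frac{(k+\lambda+1)\|a^k\|^2+(\lambda-1)\|v^k\|^2}{k+\alpha}-\frac{(\lambda-1)(k+\lambda+1)}{\alpha^2}\|q^{k+1}\|^2.
\end{aligned}\tag{2.3}$$
Add these with weights $\alpha-2$ and $\alpha$, and use $\|v^k\|\le\|u^k\|$. ∎

The extremal examples are linear. Let $p_k$ be the Gegenbauer polynomial of index $\lambda$, normalized by $p_k(1)=1$. The following facts are classical [20, §§4.7 and 4.10]:
$$(k+\alpha)p_{k+1}=(2k+\alpha)xp_k-kp_{k-1},\qquad (1-x^2)p_k'=k(p_{k-1}-xp_k)=(k+\alpha)(xp_k-p_{k+1}),\tag{2.4}$$
$$\max_{[-1,1]}|p_k'|=\frac{n_k}{\alpha+1},\qquad p_k(\cos\theta)=\mathbb E\big(Be^{i\theta}+(1-B)e^{-i\theta}\big)^k,\quad B\sim\mathrm{Beta}(\lambda,\lambda).$$
Let $F$ be multiplication by $\zeta$ on $\mathbb C=\mathbb R^2$, and let $u^0=1$. Comparing (2.1) with (2.4) gives
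$$u^k=e^{ik\theta}p_k(\cos\theta)\ \text{ if }\zeta=e^{2i\theta},\qquad u^k=\mathbb E(1-B+B\zeta)^k\ \text{ for all }\zeta.\tag{2.5}$$
The second formula follows from the first because both of its sides are polynomials in $\zeta$.

### 2.2. Rates under error bounds

**Theorem 2.3.** *Let $\alpha\ge2$, $\kappa\ge1$, and $Y_k=k(k+\alpha)/(\alpha\kappa)^2$.*

*(a) If $d_j\le\kappa r_j$ for all $j$, then*
$$\max\{d_k,r_k\}\le2\,(1+Y_k/30)^{-\alpha/4}\,d_0,\qquad k\ge0.$$

*(b) For every $k$, there is a linear nonexpansive $F$ on $\mathbb R$ or $\mathbb R^2$, with $\|u\|=\kappa\|u-Fu\|$ for all $u$, such that*
$$d_k\ge(1+9Y_k)^{-\alpha/4}\,d_0 .$$

*Proof.* (a) Let $\mathcal E_k=\inf_{u^*\in S}E_k(u^*)$, so that $\mathcal E_0=2(\alpha-1)d_0^2$. For $k\ge1$, Lemma 2.2(b) gives $d_k\le\kappa\|q^k\|$. Evaluating $E_k$ at the projection of $u^k$ onto $S$, we get
$$\alpha\mathcal E_k\le K_k\|q^k\|^2,\qquad K_k=(k+\alpha\kappa)^2+\alpha(\alpha-2)\kappa^2.$$
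Put $N_k=(\lambda-1)(n_k-n_{k-1})$ and $b=2\alpha\kappa$. Lemma 2.2(d) yields $\mathcal E_{k-1}\ge(1+N_k/K_k)\mathcal E_k$. Since $\kappa\ge1$,
$$(k-1+b)^2-K_k-N_k\ge(b-\alpha)k+2\alpha\kappa(\alpha\kappa-1)-(\lambda-1)(\alpha-1)\ge0.$$
Also $k-1\le\sqrt{n_{k-1}}$, and therefore
$$\ln\Big(1+\frac{N_k}{K_k}\Big)\ge\frac{N_k}{K_k+N_k}\ge(\lambda-1)\int_{n_{k-1}}^{n_k}\frac{dn}{(\sqrt n+b)^2}.$$
With $s=\sqrt{n_k}/b$, the exponential of the integral over $[0,n_k]$ is $(1+s)^2e^{-2s/(1+s)}$. Its derivative in $s$ is $2se^{-2s/(1+s)}\ge2se^{-2}$. It is therefore at least $1+s^2/e^2\ge1+X$, where $X=Y_k/30$. Hence
$$\mathcal E_k\le2(\alpha-1)(1+X)^{1-\lambda}d_0^2.$$

Lemma 2.2(c) gives $\mathcal E_k\ge\frac{\alpha-1}2(1+X)r_k^2$, which proves the bound on $r_k$. It also gives
$$\mathcal E_k\ge(\alpha-2)d_k^2+\tfrac{n_k}{\alpha}r_k^2\ge(\alpha-2+30\alpha X)d_k^2.$$
If $\alpha\ge3$ or $X\ge1$, the last coefficient is at least $\frac{\alpha-1}2(1+X)$, which proves the bound on $d_k$. Otherwise that bound follows from $d_k\le d_0$.

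(b) Take $u^0=1$. Suppose first that $k+\lambda\le\alpha\kappa$, so that $Y_k\le1$. Let $F$ be the rotation by $2\theta$, where $s=\sin\theta=1/(2\kappa)$ and $x=\cos\theta>0$. For $j\le k$, the polynomial $\phi_j(t)=(j+\alpha)t^2-(2j+\alpha)xt+j$ has real roots. The larger one is
$$t_j=\frac{(j+\lambda)x+\sqrt{\lambda^2-(j+\lambda)^2s^2}}{j+\alpha}\ge1-\frac{(j+\lambda)s^2}{\lambda}\ge\frac12,$$
where we used $\sqrt{1-\xi}\ge1-\xi$ twice. Since $\phi_{j+1}>\phi_j$, the $t_j$ decrease. Starting from $t_0=x$, induction in (2.4) gives $p_{j+1}(x)/p_j(x)\ge t_j$. Using $1-\xi\ge4^{-\xi}$ on $[0,\frac12]$, we obtain
$$d_k=p_k(x)\ge4^{-\alpha Y_k/4}\ge(1+3Y_k)^{-\alpha/4}.$$

Suppose next that $t=\alpha\kappa/(k+\lambda)<1$, so that $Y_k\ge3/4$. Let $Fu=(1-1/\kappa)u$ on $\mathbb R$. Restrict the beta integral in (2.5) to $[0,t]$, rescale it to $[0,1]$, and apply Jensen's inequality:
$$d_k\ge t^\lambda\,\mathbb E(1-tB/\kappa)^k\ge t^\lambda\Big(\frac k{k+\lambda}\Big)^k\ge(t/e)^\lambda.$$
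Finally, $(e/t)^2\le e^2(Y_k+\frac14)\le1+9Y_k$. ∎

**Corollary 2.4.** *Let $0<\varepsilon\le2/e$ and $\alpha=2\ln(2/\varepsilon)$. Under the error bound of Theorem 2.3(a),*
$$\max\{d_k,r_k\}\le\varepsilon d_0\qquad\text{for all }k\ge28\,\kappa\ln(2/\varepsilon).$$

*Proof.* For $k\ge14\alpha\kappa$, we have $1+Y_k/30\ge1+196/30>e^2$. ∎

No choice of $\alpha$ improves this order, because $(1+9Y_k)^{-\alpha/4}\ge e^{-9k/(4\kappa)}$. For fixed $\alpha$, Theorem 2.3 gives $r_k=O(k^{-\alpha/2})$. The next result shows that no further assumption can improve this exponent.

**Theorem 2.5.** *For every $\mathcal T,\mathcal M,\rho,w^0$ and every $\alpha\ge2$,*
$$\limsup_{k\to\infty}k^{\alpha/2}r_k\ge c_\alpha d_0,\qquad c_\alpha=\sqrt{\frac{2\Gamma(\alpha+1)}{\alpha+2}}.$$
*If also $d_0>0$, $\rho<2$, and $d_k\le\kappa r_k$ for all $k$, then $r_k=\Theta(k^{-\alpha/2})$.*

*Proof.* Translate any point of $S$ to $0$, and set
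$$G_k=\lambda(k+\lambda-1)\|a^k\|^2-(\lambda-1)(k+\lambda)\|u^k\|^2.$$
Eliminating $q^{k+1}$ from (2.3) gives
$$G_{k+1}=\frac{k+1}{k+\alpha}\Big(\lambda(k+\lambda+1)\|a^k\|^2-(\lambda-1)(k+\lambda)\|v^k\|^2\Big)\ge\frac{k+1}{k+\alpha}\big(G_k+\alpha\|a^k\|^2\big).$$
Since $G_0=0$, we get $G_1\ge d_0^2$. For $k\ge1$, the bound $G_k\le\lambda(k+\lambda-1)\|a^k\|^2$ gives $G_{k+1}\ge\frac{(k+1)(k+\lambda+1)}{(k+\alpha)(k+\lambda-1)}G_k$. Multiplying these inequalities, we find for $k\ge1$ that
$$\operatorname{dist}(a^k,S)^2\ge\frac{c_\alpha^2}{\lambda^2}\,\frac{k!\,(k+\lambda)}{\Gamma(k+\alpha)}\,d_0^2\sim\frac{c_\alpha^2}{\lambda^2}k^{2-\alpha}d_0^2.\tag{2.6}$$

We may assume that $\ell=\limsup k^\lambda r_k$ is finite. With $b_k=\Gamma(k+\alpha)/\Gamma(k)\sim k^\alpha$, we have $b_{k+1}q^{k+1}=b_kq^k+\alpha k^{-1}b_kg^k$. Summation gives
$$\|q^k\|\le(2\ell+o(1))k^{-\lambda}.\tag{2.7}$$
If $\lambda>1$, Lemma 2.2(a) shows that $a^k$ converges to some $a^\infty$, with $\|a^k-a^\infty\|\le(\ell/\lambda+o(1))k^{1-\lambda}$. Since $u^k-a^k\to0$ and $r_k\to0$, we have $a^\infty\in S$. Now (2.6) gives $\ell\ge c_\alpha d_0$.

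If $\lambda=1$, then $a^k=u^0$, so $\|u^k-u^0\|\le\ell+o(1)$. Weak cluster points of $\{u^k\}$ lie in $S$ because $I-F$ is demiclosed. Hence $\ell\ge d_0=c_2d_0$.

For the last claim, $g^0\ne0$ and $g^k\to0$, so $g^{j+1}\ne g^j$ for some $j$. By Lemma 2.2(b), $b_k\Delta_k$ is positive and nondecreasing for $k>j$. Thus $r_k\|q^k\|\ge\Delta_k\ge Ck^{-\alpha}$ for some $C>0$. Theorem 2.3 gives $\ell<\infty$, and (2.7) completes the proof. ∎

**Theorem 2.6.** *Suppose that $d_k\le\kappa r_k^\gamma$ for all $k$, where $\gamma\in(0,1)$, and let $\beta=1/(1-\gamma)$. Then*
$$r_k=O\big(k^{-\min\{\alpha/2,\,\beta\}}\big)\ \text{ if }\alpha\ne2\beta,\qquad r_k=O\big((\ln k/k)^\beta\big)\ \text{ if }\alpha=2\beta.$$
*The exponent $\min\{\alpha/2,\beta\}$ cannot be increased.*

*Proof.* Let $\delta_k=\operatorname{dist}(a^k,S)$. Convexity of the distance function, (2.2), and Lemma 2.2(c) give
$$\delta_{k+1}\le\frac{k+\lambda+1}{k+\alpha}\delta_k+\frac{(\lambda-1)\kappa}{k+\alpha}\Big(\frac{\alpha\delta_k}{k+\lambda}\Big)^\gamma.$$
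Put $Z_k=\delta_k/\pi_k$, where $\pi_k=\prod_{j<k}\frac{j+\lambda+1}{j+\alpha}=\Theta(k^{1-\lambda})$. Then $Z_{k+1}\le Z_k+Ck^{\lambda/\beta-2}Z_k^\gamma$ for $k\ge1$. By concavity, $Z_{k+1}^{1-\gamma}\le Z_k^{1-\gamma}+Ck^{\lambda/\beta-2}$. Summing this and using $r_k=O(k^{-\lambda}Z_k)$ proves the upper bounds.

Theorem 2.5 excludes exponents above $\alpha/2$. To exclude those above $\beta$, let $Fu=u-\gamma u^{1/\gamma}$ on $[0,1]$, extended continuously by constants, and let $u^0=1$. The iterates stay in $[0,1]$, where the error bound holds. Since $q^{k+1}\ge0$, we have $u^{k+1}\ge Fu^k>0$. With $\nu=1/\gamma-1$, this gives $(u^{k+1})^{-\nu}\le(u^k)^{-\nu}+C$. Hence $r_k\ge\gamma(1+Ck)^{-\beta}$. ∎

### 2.3. The worst case without an error bound

By (2.5), the largest value of $r_k/d_0$ over planar rotations is
$$\Lambda_k(\alpha)=2\max_{0\le x\le1}\sqrt{1-x^2}\,|p_k(x)|.$$

**Theorem 2.7.** *The following hold for every instance and every $k\ge0$.*

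*(a) If $\alpha\ge2$, then*
$$r_k\le2\sqrt{\frac{\alpha-1}{(k+1)(k+\alpha-1)}}\;d_0\le2\Lambda_k(\alpha)\,d_0.$$

*(b) If $\alpha\ge80$, then $r_k\le\Lambda_k(\alpha)d_0$, and a planar rotation attains this bound.*

For $\alpha=2$, the first inequality in (a) is Lieder's bound [13]. As $\alpha\to\infty$, we have $p_k(x)\to x^k$, and (b) becomes the bound of Gu and Yang [11].

*Proof of (a).* Sum Lemma 2.2(d), and use parts (b) and (c) of that lemma:
$$2(\alpha-1)d_0^2\ge\Big(\frac{n_k}\alpha+\frac{\alpha-1}2+\frac{\lambda-1}{\alpha}n_k\Big)r_k^2=\frac{(k+1)(k+\alpha-1)}2r_k^2.$$
The second inequality is clear for $k=0$. For $k\ge1$, take $x=(1+\frac{\alpha-1}{n_k})^{-1/2}\ge1-\frac{\alpha-1}{2n_k}$. Then $1-x^2=\frac{\alpha-1}{n_k+\alpha-1}$, and $p_k(x)\ge1-\frac{n_k}{\alpha+1}(1-x)\ge\frac12$. ∎

*Proof of (b).* The case $k=0$ follows from (a). Fix a final index $N\ge1$, and translate the projection of $u^0$ onto $S$ to $0$. The symbols introduced in this proof are local to it.

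*Step 1: the extremal rotation.* Let $c$ maximize $(1-x^2)p_N(x)^2$ between the largest zero of $p_N$ and $1$. Abbreviate $p_k=p_k(c)$. By interlacing of zeros, $p_k>0$ for $k\le N$. Set
$$h=c^{-2}-1,\qquad y_k=hc\,p_k'(c)/p_k,\qquad\mu_k=k+y_k,\qquad\nu_k=k+\alpha-y_k.$$
Then $y_0=0$, $y_1=h$, and $y_N=1$. By (2.4),
$$kp_{k-1}=c\mu_kp_k,\qquad(k+\alpha)p_{k+1}=c\nu_kp_k,\qquad\mu_{k+1}\nu_k=(1+h)(k+1)(k+\alpha).\tag{2.8}$$
For $1\le k\le N$, define $\eta_k$ by
$$h\mu_k\nu_k(1-\eta_k)=(1+h)y_k(\alpha-1-y_k).\tag{2.9}$$
Solving the last relation in (2.8) for $y_{k\pm1}$ in terms of $y_k$ gives
$$y_k-y_{k-1}+h=h\nu_k\eta_k,\qquad y_{k+1}-y_k-h=h\mu_k\eta_k,\tag{2.10}$$
the second for $k<N$. Thus $\nu_1\eta_1=2$ and $\nu_{k+1}\eta_{k+1}=2+\mu_k\eta_k$. So $\eta_k>0$, the $y_k$ increase from $0$ to $1$, and $h\le1/N$. Since $\nu_{k+1}-\mu_k\in[\alpha-1,\alpha+1]$, induction gives
$$\frac2{\alpha+1}\le\eta_k\le\frac2{\alpha-1}.\tag{2.11}$$

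*Step 2: a certificate.* For $1\le k\le N$, we construct
$$V_k=A_k\|u^k\|^2+A_{k-1}\|v^{k-1}\|^2-2Q_k\langle u^k,v^{k-1}\rangle.$$
Fix $A_N,A_{N-1},Q_N$ by requiring $V_N=(cp_N)^{-2}\|u^N-\frac N{N+1}v^{N-1}\|^2$. For $k=N-1,\dots,1$, put $t_k=p_{k+1}/p_{k-1}$ and define successively
$$D_k=t_k\big(2(k+\alpha)Q_{k+1}-(2k+\alpha)A_{k+1}\big),\quad Q_k=\frac{kQ_{k+1}+D_k}{k+\alpha},\quad A_{k-1}=\frac{2kQ_k+t_kD_k}{2k+\alpha}.$$
Let $Q_0=0$, and let $P_k=2A_k-Q_k-Q_{k+1}$ for $0\le k<N$. By (2.1), $u^k$ and $v^k$ equal $\frac{(k+\alpha)u^{k+1}+kv^{k-1}}{2k+\alpha}\pm\frac12g^k$. Substituting this gives, for $1\le k<N$,
$$V_k-V_{k+1}=\frac{P_k}2\big(\|u^k\|^2-\|v^k\|^2\big)+\frac{D_k\Delta_k}{2(k+\alpha)}+\frac{D_k\|u^{k+1}-t_kv^{k-1}\|^2}{(2k+\alpha)t_k}.\tag{2.12}$$

On the rotation (2.5) with $\cos\theta=x$, the value of $V_k$ is
$$V_k(x)=A_kp_k(x)^2+A_{k-1}p_{k-1}(x)^2-2Q_kxp_k(x)p_{k-1}(x).$$
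Since a rotation is an isometry, the first two terms on the right of (2.12) vanish. The third is $O((x-c)^2)$. By (2.8), also $(cp_N)^2V_N(x)=(1-x^2)p_N(x)^2+O((x-c)^2)$. Hence
$$V_k(c)=h,\qquad V_k'(c)=0,\qquad1\le k\le N.\tag{2.13}$$
For $k=1$, this says that $A_0=h$ and $A_1=2Q_1$. Consequently, for every $F$,
$$h\|u^0\|^2-V_1=\tfrac12P_0(\|u^0\|^2-\|v^0\|^2).$$
The vector $u^N-\frac N{N+1}v^{N-1}=\frac1{N+1}u^N+\frac N{2(N+1)}q^N$ has inner product at least $r_N^2/2$ with $g^N$. If all $P_k$ and $D_k$ are nonnegative, we therefore get
$$r_N^2\le4(cp_N)^2V_N\le4(cp_N)^2h\,d_0^2=4(1-c^2)p_N^2d_0^2\le\Lambda_N(\alpha)^2d_0^2.$$
It remains to check these signs.

*Step 3: formulas for the multipliers.* Put $H_k=cQ_kp_kp_{k-1}$, and define $z_k$ by $A_kp_k^2=H_k+h(1+\mu_kz_k)$. Equations (2.13) become
$$A_{k-1}p_{k-1}^2=H_k-h\mu_kz_k,\qquad H_k=y_k+\mu_kz_k(y_k-y_{k-1}).$$
Apply these at $k$ and, if $k<N$, at $k+1$. With (2.10), they give
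$$W_k:=A_kp_k^2-h=y_k+h\mu_k\nu_k\eta_kz_k=y_k+h\mu_k\eta_k(1+\mu_{k+1}z_{k+1}).$$
Since $W_N=1$, it follows that $z_N=0$ and $\nu_kz_k=1+\mu_{k+1}z_{k+1}$. In particular, $z_k\ge0$.

Let $\tau=\alpha-3\ge77$ and $\epsilon_j=\tau/\nu_j\in(0,1)$. Since $\mu_{j+1}\le\nu_j-\tau$, backward induction gives
$$\vartheta_k:=1-\tau z_k\ge\prod_{j=k}^{N-1}(1-\epsilon_j)>0.\tag{2.14}$$
For $1\le k<N$, (2.8) shows that
$$(cp_k)^2\,(A_k,\;Q_k,\;Q_{k+1})=\Big(\frac{W_k+h}{1+h},\ \ k\Big(\frac{W_k}{\mu_k}-hz_k\Big),\ \ (k+\alpha)\Big(\frac{W_k}{\nu_k}+hz_k\Big)\Big).$$
Set $\omega_k=\frac{(\alpha-2y_k)(1-\eta_k)}{\alpha-1-y_k}\ge1-\frac2\tau$. By (2.9),
$$D_k\ge0\iff\omega_kW_k\ge2(1+h)y_kz_k,\qquad P_k\ge0\iff2-(2-\omega_k)W_k\ge\alpha(1+h)z_k.\tag{2.15}$$
The first condition holds because $W_k\ge y_k$, $h\le1$, and $z_k\le1/\tau$.

*Step 4: the signs of $P_0$ and $P_{N-1}$.* We have $P_0=h\big(2-(1+h)(1+(1+h)z_1)\big)$. This is zero if $N=1$. It is positive if $N\ge2$, since then $h\le\frac12$ and $z_1\le\frac1{77}$.

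For $N\ge2$, rescale for the moment so that $(A_N,Q_N,A_{N-1})=((N+1)^2,N(N+1),N^2)$. By (2.8), $t_{N-1}=\frac N{N+1}\cdot\frac{\nu_{N-2}}{N-2+\alpha}\le\frac N{N+1}$. Therefore
$$Q_{N-1}=\frac{(N^2-1)\big(N+(\alpha-2)t_{N-1}\big)}{N+\alpha-1}\le N(N-1),$$
which means that $P_{N-1}\ge0$.

*Step 5: the sign of $P_k$ for $1\le k\le N-2$.* By (2.10),
$$s:=1-y_k-h=(N-k-1)h+\sum_{j=k}^{N-1}h\mu_j\eta_j\ge h.$$
By (2.9) and (2.11), $W_k\le y_k+2(1+\frac1\tau)(1+h)z_k$. Also $\alpha+2(1+\frac2\tau)(1+\frac1\tau)\le\tau+5.1$. Hence the left side minus the right side of the last inequality in (2.15) is at least
$$2-\Big(1+\frac2\tau\Big)y_k-\Big(1+\frac{5.1}\tau\Big)(1+h)(1-\vartheta_k)\ge\Big(1-\frac{1.1}\tau\Big)s+\vartheta_k-\frac{7.1}\tau.$$
So it suffices to prove that $s+\vartheta_k\ge7.25/\tau$.

We may assume that $s<7.25/\tau$. Then $y_j\ge1-2s>0.811$ for $k\le j<N$. For these $j$, (2.9) and (2.11) give $h\mu_j\nu_j\ge0.8\tau$ and $h\mu_j\nu_j\eta_j\ge2y_j\frac{\alpha-2}{\alpha-1}\ge1.6$. Put $L=\tau/1.6>48$. Since $\mu_j\le\nu_j-\tau$, these bounds imply
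$$\epsilon_j\le Lh\mu_j\eta_j,\qquad\frac{\epsilon_j^2}{2(1-\epsilon_j)}\le Lh.$$
For $0<\epsilon<1$, we have
$$-\ln(1-\epsilon)\le\epsilon+\frac{\epsilon^2}{2(1-\epsilon)},\qquad-\ln(1-\epsilon)\le\epsilon+\frac{\epsilon^2}{4(1-\epsilon)}+0.1.$$
The first follows from the power series. For the second, $-\ln(1-\epsilon)-\epsilon-\frac{\epsilon^2}{4(1-\epsilon)}$ has its maximum $\ln3-1$ at $\epsilon=2/3$.

Apply the second inequality to two factors of (2.14), and the first to the rest. This gives $\vartheta_k\ge e^{-0.2-Ls}$. Minimizing over $s$, we conclude that
$$s+\vartheta_k\ge\frac{0.8+\ln L}{L}\ge\frac{1.6\,(0.8+\ln48)}{\tau}>\frac{7.25}\tau.\qquad∎$$

## 3. Convergence rates of the accelerated pADMM

We keep the two assumptions of [19].

**Assumption 1.** Problem (1.1) has a Karush–Kuhn–Tucker (KKT) point $w^*=(y^*,z^*,x^*)$.

**Assumption 2.** For $i=1,2$, there is $\Sigma_i\succeq0$ such that $f_i-\frac12\|\cdot\|^2_{\Sigma_i}$ is convex and $\Sigma_i+B_i^*B_i+\mathcal T_i\succ0$.

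Define
$$\mathcal Tw=\begin{pmatrix}\partial f_1(y)+B_1^*x\\ \partial f_2(z)+B_2^*x\\ c-B_1y-B_2z\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}\sigma B_1^*B_1+\mathcal T_1&0&B_1^*\\0&\mathcal T_2&0\\B_1&0&\sigma^{-1}I\end{pmatrix}.$$
By [19, Proposition 3.2], $\mathcal M$ is admissible and Algorithm 1 is the accelerated dPPM for this pair. The KKT residual and the objective gap are
$$\mathcal R(w)=\big(y-\operatorname{Prox}_{f_1}(y-B_1^*x),\ z-\operatorname{Prox}_{f_2}(z-B_2^*x),\ c-B_1y-B_2z\big),$$
$$h_k=f_1(\bar y^k)+f_2(\bar z^k)-f_1(y^*)-f_2(z^*).$$
The next lemma is a short form of the estimates behind [19, Theorem 3.7].

**Lemma 3.1.** *Under Assumptions 1 and 2, for all $\alpha\ge2$ and $k\ge0$,*
$$\|\mathcal R(\bar w^k)\|\le\|\mathcal M\|^{1/2}\,\frac{r_k}\rho,\qquad|h_k|\le\Big(\|w^0-w^*\|_{\mathcal M}+\frac{\|x^*\|}{\sqrt\sigma}\Big)\frac{r_k}\rho.$$
*If $\mathcal T_1=0$ and $\mathcal T_2=0$, then also $\|\mathcal R(\bar w^k)\|\ge r_k/(\rho\sqrt\sigma)$.*

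*Proof.* Let $e=w^k-\bar w^k$, so that $\|e\|_{\mathcal M}=r_k/\rho$ and $\xi=\mathcal Me\in\mathcal T\bar w^k$. Since proximal maps are nonexpansive, $\|\xi_x\|\le\|\mathcal R(\bar w^k)\|\le\|\xi\|$. Moreover,
$$\|e\|_{\mathcal M}^2=\|e_y\|_{\mathcal T_1}^2+\|e_z\|^2_{\mathcal T_2}+\sigma\|\xi_x\|^2.$$
This proves both claims about $\mathcal R$. The subgradient inequalities at $w^*$ and $\bar w^k$ give
$$0\le h_k-\langle x^*,\xi_x\rangle\le\langle\xi,\bar w^k-w^*\rangle.$$
Finally, $\|\bar w^k-w^*\|_{\mathcal M}\le\|w^0-w^*\|_{\mathcal M}$ by Proposition 2.1 and Lemma 2.2(a). ∎

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $\mathrm{err}_k=\|\mathcal R(\bar w^k)\|+|h_k|$. There is a constant $C$, independent of $\alpha$ and $k$, for which the following hold.*

*(a) For all $k\ge0$, $\ \mathrm{err}_k\le C\sqrt{\frac{\alpha-1}{(k+1)(k+\alpha-1)}}$.*

*(b) If $f_1,f_2$ are piecewise linear-quadratic, there is $\kappa\ge1$, independent of $\alpha$, such that*
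$$\mathrm{err}_k\le C\Big(1+\frac{k(k+\alpha)}{30\alpha^2\kappa^2}\Big)^{-\alpha/4},\qquad k\ge0.$$
*In particular, the choices of $\alpha$ and $k$ in Corollary 2.4 give $\mathrm{err}_k\le C\varepsilon$.*

*(c) If $f_1,f_2$ are semialgebraic and $\alpha>2$, then $\mathrm{err}_k=O(k^{-1-\delta})$ for some $\delta>0$.*

*(d) If $\mathcal T_1=0$, $\mathcal T_2=0$, and $d_0>0$, then $\limsup_kk^{\alpha/2}\|\mathcal R(\bar w^k)\|>0$.*

*Proof.* Parts (a) and (d) follow from Lemma 3.1 and Theorems 2.7 and 2.5. For every $\alpha$, Lemma 2.2(a) keeps $u^k$ in the closed ball of radius $d_0$ about the projection of $u^0$ onto $S$.

In (b), the graphs of $\partial f_i$ are finite unions of polyhedra [18, Proposition 12.30], and hence so is the graph of $I-F$. Robinson's theorem [17] then gives $\kappa_0,\epsilon_0>0$ such that $\operatorname{dist}(u,S)\le\kappa_0\|u-Fu\|$ whenever $\|u-Fu\|\le\epsilon_0$. Apply Theorem 2.3 with $\kappa=\max\{1,\kappa_0,d_0/\epsilon_0\}$.

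In (c), $\operatorname{dist}(u,S)$ and $\|u-Fu\|$ are continuous semialgebraic functions with the same zeros. The Łojasiewicz inequality [3, Corollary 2.6.7] gives $\operatorname{dist}(u,S)\le\kappa\|u-Fu\|^\gamma$ on the ball, for some $\kappa$ and some $\gamma\in(0,1)$. Apply Theorem 2.6. ∎

## 4. Convex QP examples

The dual QP solved in [19] has $f_1(y)=\frac12\langle y,Qy\rangle$ and a polyhedral $f_2$. Theorem 3.2(b) therefore covers it, including its symmetric Gauss–Seidel proximal term. Part (c) covers linear and convex quadratic semidefinite programs that have a KKT point.

The linear examples of Section 2 are themselves QPs. Take $c=0$, $f_1(y)=\frac\mu2y^2$, $f_2=0$, unit column vectors $B_1,B_2$, $\mathcal T_1=\mathcal T_2=0$, $\sigma=1$, and $\rho=2$. With $u=B_1y+x$, solving the two subproblems gives
$$F=\Big(I-\frac2{1+\mu}B_1B_1^*\Big)\big(I-2B_2B_2^*\big).$$
For $\mathbb X=\mathbb R^2$ and $\mu=0$, this is the rotation by twice the angle between $B_1$ and $B_2$. For $\mathbb X=\mathbb R$ and $\mu=1/(2\kappa-1)$, it is multiplication by $1-1/\kappa$. Thus the lower bounds in Theorems 2.3 and 2.7 hold for Algorithm 1 itself.

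Finally, consider a fixed budget of $k$ iterations, such as one restart period, and put $t=k/(\alpha\kappa)$. Apart from the factor $2$, both bounds in Theorem 2.3 have the form
$$\exp\Big(-\frac k{4\kappa}\cdot\frac{\ln\big(1+C_0(t^2+t/\kappa)\big)}t\Big),\qquad C_0\in\{\tfrac1{30},9\}.$$
For large $\kappa$, the exponent has order $k/\kappa$ only when $\alpha$ has order $k/\kappa$. This worst-case behavior is consistent with the observation in [19] that intermediate values of $\alpha$ perform best.

## 5. Conclusion

The parameter $\alpha$ trades a factor of order at most $\sqrt\alpha$ in the general worst case for the exponent $\alpha/2$ under an error bound. Taking $\alpha$ logarithmic in the target accuracy gives the complexity order of restarted methods, with no restart rule and no estimate of $\kappa$.

Two points remain open. For $2<\alpha<80$, we have shown only that the worst-case ratio $r_k/d_0$ lies between $\Lambda_k(\alpha)$ and $2\Lambda_k(\alpha)$. We have also not shown that the logarithm in Theorem 2.6 is necessary. A numerical comparison with restarted solvers such as [7] is left for future work.
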